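# The Number of Q-Updates in Doubling Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Q-doubling algorithm keeps its iterates $X_i$ and $Y_i$ small by updating two permutation matrices, which may also be taken unitary. This paper determines how many updates are unavoidable for a regular pencil with $m\ge1$ eigenvalues inside and $n\ge1$ outside the unit circle. Arithmetic is exact, and the Q-matrices may be chosen with full knowledge of the pencil.

With permutations and $m+n\ge3$, each of $k$ doubling steps can require an update, whatever the threshold. With complex unitary matrices, $\lfloor k/(\lfloor\tau^2\rfloor+1)\rfloor$ updates always keep $\|X_i\|_2,\|Y_i\|_2\le\tau$. This is exactly the worst-case number if $\max\{m,n\}\ge\lfloor\tau^2\rfloor+2$, and it has the right order if $\max\{m,n\}\ge4$. For pencils with real eigenvalues, fewer than $8\binom{m+n}{m}$ permutation updates keep all entries of $X_i$ and $Y_i$ at most $2$ in magnitude throughout the infinite iteration.

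**Keywords:** Q-standard form, Q-doubling algorithm, eigenspace, element growth

## 1 Introduction

Structure-preserving doubling algorithms [5] compute two complementary eigenspaces of a matrix pencil by squaring it repeatedly while holding it in a standard form. In [7], Liu, Li, Xue, Li and Lin merged the two classical forms into the *Q-standard form* (SFQ)

$$
\mathscr A_i=\begin{bmatrix}E_i&0\\-X_i&I_n\end{bmatrix}Q_1,\qquad
\mathscr B_i=\begin{bmatrix}I_m&-Y_i\\0&F_i\end{bmatrix}Q_2 .
\tag{1.1}
$$

If the pair $(Q_1,Q_2)$ is held fixed, the resulting iteration, SDASFQ, may break down or produce huge $X_i$ and $Y_i$. Their Q-doubling algorithm (QDA) therefore updates the permutations $Q_1,Q_2$ whenever an entry exceeds a threshold. Earlier, Mehrmann and Poloni [8] had controlled growth in doubling by permuted graph bases.

Both works rest on the fact that any *one* subspace has a bounded representation (see [6] and [7, Theorem 3.1]). That fact does not tell us how long a representation can be kept. Moreover, a footnote in [7] observes that $Q_1$ and $Q_2$ may be unitary. So we ask: **how many updates are unavoidable, and do unitary matrices need fewer than permutations?** We know of no earlier treatment of this question.

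Call a regular pencil of order $N=m+n$ *of type $(m,n)$* if it has $m\ge1$ eigenvalues inside the unit circle and $n\ge1$ outside it, $\infty$ included. Let $\nu_{\rm perm}(k,\tau)$ and $\nu_{\rm uni}(k,\tau)$ be the least numbers of updates with which permutation pairs and complex unitary pairs, respectively, keep $\|X_i\|_2,\|Y_i\|_2\le\tau$ for $0\le i\le k$. Our answers are as follows.

1. If $N\ge3$, then for every $k$ and $\tau\ge\sqrt{mn}$, the largest value of $\nu_{\rm perm}(k,\tau)$ over pencils of type $(m,n)$ is $k$ (Theorem 4.3).

2. If $\max\{m,n\}\ge\lfloor\tau^2\rfloor+2$, then for every $k$,
$$
\max_{\text{type }(m,n)}\nu_{\rm uni}(k,\tau)=\left\lfloor\frac{k}{\lfloor\tau^2\rfloor+1}\right\rfloor .
\tag{1.2}
$$
The right-hand side is an upper bound for all $m,n$, and it has the right order once $\max\{m,n\}\ge4$ (Theorems 3.2 and 4.2).

3. Thresholds $\tau_0,\tau_1,\ldots$ can be met without any update, for every pencil of every type, if and only if $\sum_i(1+\tau_i^2)^{-1}\le1$. One can then also ensure $\|E_i\|_2\|F_i\|_2\le2\tau_i^2+1$ (Theorems 3.1 and 4.1).

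4. If all finite eigenvalues are real, fewer than $8\binom Nm$ permutation updates keep the entries of all $X_i,Y_i$ at most $2$ in magnitude (Theorem 5.1).

The upper bounds are existence statements in exact arithmetic. The lower bounds apply to every updating strategy, including that of QDA.

For the unitary upper bound we borrow the method behind Ball's complex plank theorem [2], as developed by Ortega-Moreno [10] and by Glazyrin, Karasev and Polyanskii [4]: maximize a weighted product and restrict it to a line. Common complements of a prescribed sequence of subspaces were studied by Noethen [9]. In (1.1), however, the subspaces that $Q_1$ must avoid depend on $Q_2$, and conversely. The lower bounds pose a different problem, since an extremal configuration must be generated, again and again, by the successive squares of a single matrix.

Section 2 reviews SFQ and defines the update counts. Section 3 proves the upper bounds for unitary pairs, and section 4 constructs pencils that force updates. Real eigenvalues are treated in section 5, and section 6 concludes.

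**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ is the largest magnitude of an entry of a vector, $A^{\rm H}$ is the conjugate transpose, and $\mathcal R(A)$ is the column space. $\angle(\mathcal X,\mathcal V)$ is the smallest principal angle between two subspaces. Thresholds $\tau,\tau_i$ are finite and nonnegative.

## 2 Overview of the Q-standard form

The doubling transformation [7, Theorem 2.1] is

$$
\mathscr A_{i+1}=\mathscr A_{i\perp}\mathscr A_i,\qquad
\mathscr B_{i+1}=\mathscr B_{i\perp}\mathscr B_i,
\tag{2.1}
$$

where $[\mathscr A_{i\perp},\mathscr B_{i\perp}]$ has rank $N$ and $\mathscr A_{i\perp}\mathscr B_i=\mathscr B_{i\perp}\mathscr A_i$. It determines each pencil up to a nonsingular left factor, whichever Q-matrices are in use. For a pencil of type $(m,n)$, the Weierstrass form lets us take

$$
\mathscr A_i=\operatorname{diag}(\mathscr M^{2^i},I_n)Z^{-1},\qquad
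\mathscr B_i=\operatorname{diag}(I_m,\mathscr N^{2^i})Z^{-1},\qquad Z=[Z_-,Z_+].
\tag{2.2}
$$

Here $\mathscr M$ and $\mathscr N$ have spectral radii less than $1$, and $Z_-$ and $Z_+$ are orthonormal bases of the inner and outer eigenspaces. We also admit the step $i=\infty$, for which both powers are replaced by $0$.

For a unitary pair, write $Q_j^{\rm H}=[U_j,V_j]$ with $m$ and $n$ columns. Set $\mathcal U=\mathcal R(U_2)$, $\mathcal V=\mathcal R(V_1)$, and

$$
\Delta_i=\det[\mathscr B_iU_2,\ \mathscr A_iV_1].
$$

With (2.2), the choice $U_2=Z_-$, $V_1=Z_+$ gives $\Delta_i=1$ for all $i$.

**Lemma 2.1.** *Let the pencil be of type $(m,n)$ and the pair be unitary.*

(a) *The $i$th pencil can be brought to the form (1.1) by a nonsingular left factor if and only if $\Delta_i\ne0$. The form is then unique. With $\mathcal X_i=\{x:\mathscr A_ix\in\mathscr B_i\mathcal U\}$ and $\mathcal Y_i=\{y:\mathscr B_iy\in\mathscr A_i\mathcal V\}$,*
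$$
\|X_i\|=\cot\angle(\mathcal X_i,\mathcal V),\qquad \|Y_i\|=\cot\angle(\mathcal Y_i,\mathcal U).
\tag{2.3}
$$

(b) *If $\Delta_i\neq0$ and $\Delta_{i+1}\ne0$, SDASFQ does not break down in passing from $i$ to $i+1$.*

(c) *For a permutation pair with $\Delta_i\ne0$, every entry of $X_i$ and $Y_i$ has magnitude $|\Delta_i'/\Delta_i|$, where $\Delta_i'$ belongs to another permutation pair.*

*Proof.* The left factor must be $[\mathscr B_iU_2,\mathscr A_iV_1]^{-1}$, as in [7, Theorem 4.1]. From (1.1),
$$
\mathcal X_i=\mathcal R\Big(Q_1^{\rm H}\begin{bmatrix}I\\X_i\end{bmatrix}\Big),\qquad
\mathcal Y_i=\mathcal R\Big(Q_2^{\rm H}\begin{bmatrix}Y_i\\I\end{bmatrix}\Big),
$$
which gives (2.3).

For (b), recall from [7, section 4.2] that the only matrix that must be nonsingular is
$$
W_i=[-X_i,\ I]\,Q_1Q_2^{\rm H}\begin{bmatrix}Y_i\\I\end{bmatrix}.
$$
If $W_i$ is singular, some $y\ne0$ lies in $\mathcal X_i\cap\mathcal Y_i$. Then $\mathscr A_iy=\mathscr B_iu$ and $\mathscr B_iy=\mathscr A_iv$ for some $u\in\mathcal U$ and $v\in\mathcal V$. By (2.1),
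$$
\mathscr A_{i+1}v=\mathscr A_{i\perp}\mathscr B_iy=\mathscr B_{i\perp}\mathscr A_iy=\mathscr B_{i+1}u .
$$
Since $\Delta_{i+1}\ne0$, we get $u=v=0$. Thus $\mathscr A_iy=\mathscr B_iy=0$, contrary to regularity.

For (c), exchange a column of $V_1$ with one of $U_1$, or a column of $U_2$ with one of $V_2$, and apply Cramer's rule. ∎

At step $\infty$ we have $\mathcal X_\infty=\mathcal R(Z_-)$ and $\mathcal Y_\infty=\mathcal R(Z_+)$. Hence $\Phi:=X_\infty$ and $\Psi:=Y_\infty$ are the matrices that the algorithm is meant to compute.

**Definition 2.1.** A pair *serves step $i$ at level $\tau$* if $\Delta_i\ne0$ and $\|X_i\|,\|Y_i\|\le\tau$. The number $\nu_{\rm uni}(k,\tau)$ is the least $\nu$ such that $0,1,\dots,k$ can be cut into $\nu+1$ blocks of consecutive steps, each served at level $\tau$ by one unitary pair. The number $\nu_{\rm perm}(k,\tau)$ is defined likewise with permutation pairs, and is $\infty$ if no such cutting exists.

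Within a block, SDASFQ runs without breakdown by Lemma 2.1(b). Between blocks, one applies (2.1) and reduces the result to SFQ for the next pair. The old pair is not required to work at that step.

The determinant $\Delta_i$ is linear in each column of $U_2$ and $V_1$, so it is nonzero for some permutation pair. By Lemma 2.1(c), a permutation pair maximizing $|\Delta_i|$ gives entries of magnitude at most $1$. This is the maximal-volume argument of [6], and it shows that

$$
\nu_{\rm perm}(k,\tau)\le k\qquad\text{for }\tau\ge\sqrt{mn}.
\tag{2.4}
$$

## 3 Keeping One Unitary Pair

### 3.1 Two lemmas

The first lemma is a two-dimensional case of [4, Theorem 1.10], and goes back to [2, 10]. We include its short proof.

**Lemma 3.1.** *Let finitely many $p_j>0$ and $\xi_j\in\mathbb C$ satisfy $\sum_jp_j\le1$ and*
$$
\prod_j|1+\xi_jz|^{p_j}\le(1+|z|^2)^{1/2}\qquad\text{for all }z\in\mathbb C .
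$$
*Then $p_j(1+|\xi_j|^2)\le1$ for every $j$.*

*Proof.* By appending a factor with $\xi=0$, we may assume $\sum_jp_j=1$. Then $h(u)=\prod_j|u_1+\xi_ju_2|^{p_j}$ satisfies $h(u)\le\|u\|$ on $\mathbb C^2$, with equality at $(1,0)$.

Choose orthonormal coordinates $(\alpha,\beta)$ in which $u_1+\xi_1u_2$ is a multiple of $\alpha$. The point $(1,0)$ then has coordinates $(\alpha_0,\beta_0)$ with $|\alpha_0|^2=(1+|\xi_1|^2)^{-1}$.

Fix $\beta=\beta_0$. The logarithm of the product of the factors with $j\ne1$ is subharmonic in $\alpha$. Its maximum on a circle $|\alpha|=r\ge|\alpha_0|$ is therefore at least its value at $\alpha_0$. Hence
$$
(r/|\alpha_0|)^{p_1}\le(r^2+|\beta_0|^2)^{1/2},
$$
with equality at $r=|\alpha_0|$. Comparing derivatives there gives $p_1\le|\alpha_0|^2$. The other indices are handled in the same way. ∎

Next we move both Q-matrices at once. For unit vectors $a_1,a_2\in\mathbb C^m$ and $b_1,b_2\in\mathbb C^n$, and for $s,t\in\mathbb C$, let

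$$
V_1(s)=V_1+sU_1a_1b_1^{\rm H},\qquad U_2(t)=U_2+tV_2b_2a_2^{\rm H}.
$$

**Lemma 3.2.** *Suppose $\Delta_i\ne0$. Put $x_i=b_1^{\rm H}X_ia_1$, $y_i=a_2^{\rm H}Y_ib_2$, $e_i=a_2^{\rm H}E_ia_1$, $f_i=b_1^{\rm H}F_ib_2$, and*
$$
\varphi_i(s,t)=(1-sx_i)(1-ty_i)-st\,e_if_i .
$$
*For a unitary pair whose subspaces $\mathcal U,\mathcal V$ are $\mathcal R(U_2(t)),\mathcal R(V_1(s))$, the determinant at step $i$ has magnitude*
$$
\frac{|\Delta_i|\,|\varphi_i(s,t)|}{\sqrt{(1+|s|^2)(1+|t|^2)}} .
$$

*Proof.* By (1.1),
$$
[\mathscr B_iU_2,\mathscr A_iV_1]^{-1}[\mathscr B_iU_2(t),\mathscr A_iV_1(s)]
=I+\begin{bmatrix}-tY_ib_2&sE_ia_1\\tF_ib_2&-sX_ia_1\end{bmatrix}
\begin{bmatrix}a_2^{\rm H}&0\\0&b_1^{\rm H}\end{bmatrix}.
$$
Since $\det(I+CD)=\det(I+DC)$, this matrix has determinant $\varphi_i(s,t)$. The Gram determinants of $V_1(s)$ and $U_2(t)$ are $1+|s|^2$ and $1+|t|^2$, which accounts for the denominator. ∎

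### 3.2 The upper bound

**Theorem 3.1.** *Let the pencil be of type $(m,n)$, let $\mathcal I\subset\{0,1,2,\dots\}\cup\{\infty\}$, and suppose*
$$
\sum_{i\in\mathcal I}\frac1{1+\tau_i^2}\le1 .
\tag{3.1}
$$
*Then one unitary pair serves every $i\in\mathcal I$ at level $\tau_i$ and satisfies $\|E_i\|\,\|F_i\|\le2\tau_i^2+1$ for every $i\in\mathcal I$.*

*Proof.* Use the representatives (2.2), and let $p_i=(1+\tau_i^2)^{-1}$. Suppose first that $\mathcal I$ is finite. Choose a unitary pair maximizing $\prod_{i\in\mathcal I}|\Delta_i|^{p_i}$. The maximum is at least $1$, so each $\Delta_i$ is nonzero. By Lemma 3.2 and (3.1), for any choice of the four unit vectors,

$$
\prod_{i\in\mathcal I}|\varphi_i(s,t)|^{p_i}\le\sqrt{(1+|s|^2)(1+|t|^2)} .
\tag{3.2}
$$

Setting $t=0$ and using Lemma 3.1 gives $|x_i|\le\tau_i$. As $a_1$ and $b_1$ are arbitrary, $\|X_i\|\le\tau_i$. Setting $s=0$ gives $\|Y_i\|\le\tau_i$.

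Now fix $j\in\mathcal I$. Suppose $\varphi_j(s_0,t_0)=0$, and let $r_0=\max\{|s_0|,|t_0|\}>0$. On the line $(s,t)=z(s_0,t_0)/r_0$, each $\varphi_i$ factors as $(1+\xi_iz)(1+\xi_i'z)$, and the right-hand side of (3.2) is at most $1+|z|^2$.

Take square roots and apply Lemma 3.1, giving each linear factor the weight $p_i/2$. One factor of $\varphi_j$ vanishes at $z=r_0$, so $r_0^{-2}\le2/p_j-1=2\tau_j^2+1$. Thus $\varphi_j$ has no zero in the bidisk $|s|,|t|<r$, where $r=(2\tau_j^2+1)^{-1/2}$.

In this bidisk $1-sx_j\ne0$, and
$$
\varphi_j(s,t)=(1-sx_j)\big(1-t\,g(s)\big),\qquad g(s)=y_j+\frac{s\,e_jf_j}{1-sx_j}.
$$
It follows that $|g(s)|\le1/r$ for $|s|<r$. Cauchy's estimate gives $|e_jf_j|=|g'(0)|\le r^{-2}$. The vectors entering $e_j$ can be chosen independently of those entering $f_j$, so $\|E_j\|\|F_j\|\le2\tau_j^2+1$.

If $\mathcal I$ is infinite, exhaust it by finite sets and take a convergent subsequence of the maximizing pairs. The matrices in (2.2) are bounded, so $|\Delta_i|\le C$ for all steps and all unitary pairs, with some $C\ge1$. Every maximizer whose index set contains $i$ therefore has $|\Delta_i|^{p_i}\ge1/C$. Hence $\Delta_i\ne0$ for the limiting pair, and the bounds pass to the limit by continuity. ∎

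A block of $\lfloor\tau^2\rfloor+1$ steps satisfies (3.1) with all $\tau_i=\tau$. This proves the following theorem.

**Theorem 3.2.** *For every pencil of type $(m,n)$,*
$$
\nu_{\rm uni}(k,\tau)\le\left\lfloor\frac{k}{\lfloor\tau^2\rfloor+1}\right\rfloor .
$$
*In particular, one unitary pair gives $\|X_i\|,\|Y_i\|\le\sqrt k$ and $\|E_i\|\|F_i\|\le2k+1$ for $0\le i\le k$.*

### 3.3 Convergence without updates

A uniform bound over the entire iteration depends only on the length of its transient phase. Let $\epsilon_i=\|\mathscr M^{2^i}\|\,\|\mathscr N^{2^i}\|$. Then $\epsilon_{i+1}\le\epsilon_i^2$ and $\epsilon_i\to0$ quadratically.

**Theorem 3.3.** *Let the pencil be of type $(m,n)$, and let $k$ satisfy $\epsilon_k\le1/(2k+6)$. There is a unitary pair for which SDASFQ never breaks down and, for all $i\ge0$,*
$$
\|X_i\|,\ \|Y_i\|\le\sqrt{k+2},\qquad
\|X_i-\Phi\|,\ \|Y_i-\Psi\|\le\tfrac12(k+3)^{3/2}\epsilon_i .
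$$

*Proof.* Put $T=k+3$. Apply Theorem 3.1 with $(1+\tau_i^2)^{-1}$ equal to $1/T$ for $i<k$, to $2^{k-i-1}/T$ for $k\le i<\infty$, and to $2/T$ for $i=\infty$. These numbers sum to $1$. There is no breakdown, by Lemma 2.1(b).

The matrices $R_-=[I,0]Q_1Z_-$ and $R_+=[0,I]Q_2Z_+$ satisfy
$$
\|R_-^{-1}\|^2=1+\|\Phi\|^2\le T/2,\qquad \|R_+^{-1}\|^2=1+\|\Psi\|^2\le T/2 .
$$
Insert (1.1) into $\mathscr A_iZ_-=\mathscr B_iZ_-\mathscr M^{2^i}$ and $\mathscr B_iZ_+=\mathscr A_iZ_+\mathscr N^{2^i}$, as in [7, section 6]. The last $n$ rows read
$$
(\Phi-X_i)R_-=F_i[0,I]Q_2Z_-\mathscr M^{2^i},\qquad
F_iR_+=[-X_i,I]Q_1Z_+\mathscr N^{2^i}.
$$
With $g_i=\|[-X_i,I]\|=(1+\|X_i\|^2)^{1/2}$, we obtain $\|\Phi-X_i\|\le g_i\epsilon_iT/2$.

For $i<k$ we have $g_i\le\sqrt T$ by construction. For $i\ge k$ we have $\epsilon_i\le1/(2T)$, so $g_i\le\sqrt{T/2}+g_i/4$, and again $g_i\le\sqrt T$. Both claims about $X_i$ follow. The first $m$ rows give those about $Y_i$ in the same way. ∎

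**Remark 3.1.** If $\epsilon_{23}\le1/52$, for instance, some fixed unitary pair keeps $\|X_i\|,\|Y_i\|\le5$ forever, whatever the dimension. No bound on $\|W_i^{-1}\|$ is claimed.

## 4 Pencils That Force Updates

### 4.1 Reduction to $n=1$

We first show that enlarging a pencil by zero and infinite eigenvalues cannot make it easier.

**Lemma 4.1.** *Let a pencil of type $(m_0,1)$ be given, and let $m,n\ge1$ with $\max\{m,n\}\ge m_0$. There is a pencil of type $(m,n)$ with the following property: if a unitary (respectively, permutation) pair serves some of its steps at levels $\tau_i$, then one such pair does the same for the given pencil. The new pencil has real eigenvalues if the given one does.*

*Proof.* By (2.3), exchanging $\mathscr A$ with $\mathscr B$ and $\mathcal U$ with $\mathcal V$ exchanges $m$ with $n$ and $\|X_i\|$ with $\|Y_i\|$. So it suffices to treat the addition of one infinite eigenvalue, for which $\mathscr A_i'=\mathscr A_i\oplus1$ and $\mathscr B_i'=\mathscr B_i\oplus0$.

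Let $\mathcal U',\mathcal V'$ belong to a pair with $\Delta_i'\ne0$, and let $\pi$ delete the last coordinate. Define
$$
\mathcal U=\pi\mathcal U',\qquad\mathcal V=\{v:(v,0)\in\mathcal V'\}.
$$
These subspaces do not depend on $i$, and they are coordinate subspaces if $\mathcal U'$ and $\mathcal V'$ are. The decomposition $\mathbb C^{N+1}=\mathscr B_i'\mathcal U'\oplus\mathscr A_i'\mathcal V'$ implies that $\dim\mathcal U=\dim\mathcal U'$, that $\dim\mathcal V=\dim\mathcal V'-1$, and that $\mathbb C^N=\mathscr B_i\mathcal U\oplus\mathscr A_i\mathcal V$. Moreover,
$$
\mathcal X_i'=\mathcal X_i\times\{0\},\qquad\mathcal Y_i'=\mathcal Y_i\times\mathbb C .
$$

Since $\mathcal V\times\{0\}\subset\mathcal V'$, we have $\angle(\mathcal X_i,\mathcal V)\ge\angle(\mathcal X_i',\mathcal V')$. For $u\in\mathcal U'$ we have $\operatorname{dist}(\pi u,\mathcal Y_i)=\operatorname{dist}(u,\mathcal Y_i')$ and $\|\pi u\|\le\|u\|$. Thus $\angle(\mathcal Y_i,\mathcal U)\ge\angle(\mathcal Y_i',\mathcal U')$ as well. Now use (2.3). ∎

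Consider a pencil $M-\lambda I$ of type $(m_0,1)$. We may take $\mathscr A_i=T_i:=M^{2^i}$ and $\mathscr B_i=I$. A pair is described by unit vectors $v,w$ with $\mathcal V=\mathcal R(v)$ and $\mathcal U=w^\perp$. Then $\mathcal X_i=(T_i^{\rm H}w)^\perp$ and $\mathcal Y_i=\mathcal R(T_iv)$. By (2.3), the pair serves step $i$ at level $\tau_i$ if and only if

$$
0\ne|w^{\rm H}T_iv|\ge\delta_i\max\{\|T_iv\|,\|T_i^{\rm H}w\|\},\qquad\delta_i:=(1+\tau_i^2)^{-1/2}.
\tag{4.1}
$$

### 4.2 Unitary Q-matrices

The next lemma turns (4.1), which involves two unknown vectors, into a condition on one vector.

**Lemma 4.2.** *Let $D\in\mathbb C^{m_0\times m_0}$ be nonsingular, with one eigenvalue outside the unit circle and the others inside. Let $c\in\mathbb C^{m_0}$ and $x_i=D^{2^i}c$. Let $\mathcal I$ be a finite set of nonnegative integers such that $\{x_i\}_{i\in\mathcal I}$ spans $\mathbb C^{m_0}$ and*

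$$
\text{every unit vector }w\text{ has }|w^{\rm H}x_i|<\delta_i\|x_i\|\text{ for some }i\in\mathcal I.
\tag{4.2}
$$

*Set*
$$
M_K=\begin{bmatrix}D&KDc\\0&0\end{bmatrix}.
$$
*Then $M_K-\lambda I$ is of type $(m_0,1)$. For all sufficiently large $K$, no unitary pair serves every $i\in\mathcal I$ at level $\tau_i$.*

*Proof.* The type is clear, and
$$
T_i=\begin{bmatrix}D^{2^i}&Kx_i\\0&0\end{bmatrix}.
$$
Suppose that (4.1) holds on $\mathcal I$ along a sequence $K\to\infty$, with $v=(v',v'')$ and $w=(w',w'')$, where $v''$ and $w''$ are scalars.

Put $u=v'+Kv''c$, so that $T_iv=(D^{2^i}u,0)$. By (4.1), $w'\ne0$. Let $\hat w=w'/\|w'\|$. Since $\|w'\|\le1$, (4.1) implies

$$
|\hat w^{\rm H}D^{2^i}u|\ge\delta_i\|D^{2^i}u\|,\qquad
|\hat w^{\rm H}D^{2^i}u|\ge\delta_iK|\hat w^{\rm H}x_i|\qquad(i\in\mathcal I).
\tag{4.3}
$$

Because the $x_i$ span $\mathbb C^{m_0}$, the quantity $\max_{i\in\mathcal I}\delta_i|\hat w^{\rm H}x_i|$ is bounded below by a positive constant independent of $K$. The second inequality in (4.3) therefore forces $\|u\|\to\infty$. As $\|v'\|\le1$, it follows that $K|v''|\to\infty$ and $u/(Kv'')\to c$.

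Pass to a subsequence on which $\hat w\to w_*$. The first inequality in (4.3) gives $|w_*^{\rm H}x_i|\ge\delta_i\|x_i\|$ for all $i\in\mathcal I$, contrary to (4.2). ∎

Below we take $D=G\operatorname{diag}(d_1,\dots,d_{m_0})G^{-1}$ and $c=G[1,\dots,1]^{\rm T}$ with $G$ nonsingular. Then

$$
x_i=G\,[d_1^{2^i},\dots,d_{m_0}^{2^i}]^{\rm T}.
\tag{4.4}
$$

**Theorem 4.1.** *Let $\mathcal I$ be a set of at most $\max\{m,n\}$ nonnegative integers for which (3.1) fails. There is a pencil of type $(m,n)$, with real eigenvalues, for which no unitary pair serves every $i\in\mathcal I$ at level $\tau_i$. In particular, the constant $\sqrt k$ in Theorem 3.2 is best possible whenever $k<\max\{m,n\}$.*

*Proof.* Let $m_0=|\mathcal I|$ and $d_1>1>d_2>\dots>d_{m_0}>0$. The generalized Vandermonde matrix with columns $[d_1^{2^i},\dots,d_{m_0}^{2^i}]^{\rm T}$, $i\in\mathcal I$, is nonsingular by Descartes' rule of signs. Let $G$ be its inverse.

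The vectors $x_i$, $i\in\mathcal I$, are then the columns of the identity. Hence every unit vector $w$ has $\sum_{i}|w^{\rm H}x_i|^2=1<\sum_i\delta_i^2$, and (4.2) holds. Apply Lemmas 4.2 and 4.1. ∎

If an infinite series violates (3.1), so does a finite part of it. Theorems 3.1 and 4.1 thus establish the criterion in item 3 of section 1.

To force updates repeatedly without increasing the dimension, we make the doubling orbit almost periodic.

**Lemma 4.3.** *Let $L\ge m_0\ge2$, and let $d_j^{2^L-1}=1$ for $1\le j\le m_0$. Suppose that the vectors (4.4) satisfy (4.2) for $\mathcal I=\{0,\dots,L-1\}$ and $\delta_i=(1+\tau^2)^{-1/2}$. If $\max\{m,n\}\ge m_0$, then for every $k$ some pencil of type $(m,n)$ has*
$$
\nu_{\rm uni}(k,\tau)\ge\lfloor k/(L-1)\rfloor .
$$

*Proof.* Since $x_{i+L}=x_i$, condition (4.2) holds on every window of $L$ consecutive steps. By compactness of the unit sphere, it persists on the finitely many windows in $\{0,\dots,k\}$ under small perturbations of the $d_j$.

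Choose a perturbation with $|d_1|>1>|d_j|>0$ for $j\ge2$. For each window, the determinant of its first $m_0$ vectors $x_i$ is a nonzero polynomial in $d_1,\dots,d_{m_0}$. We may therefore also arrange that the vectors of each window span $\mathbb C^{m_0}$.

By Lemma 4.2, a single large $K$ ensures that no window is served by one pair. Every block in Definition 2.1 then has at most $L-1$ steps. Lemma 4.1 completes the proof. ∎

**Theorem 4.2.** *Let $k\ge0$, $\tau\ge0$ and $m,n\ge1$.*

(a) *If $\max\{m,n\}\ge\lfloor\tau^2\rfloor+2$, some pencil of type $(m,n)$ attains the bound of Theorem 3.2. That is, (1.2) holds.*

(b) *If $\max\{m,n\}\ge4$, some pencil of type $(m,n)$ has*
$$
\nu_{\rm uni}(k,\tau)\ge\left\lfloor\frac{k}{1400(1+\tau^2)}\right\rfloor .
$$

*Proof.* (a) Let $m_0=L=\lfloor\tau^2\rfloor+2$. The exponents $1,2,\dots,2^{L-1}$ are distinct modulo $2^L-1$. Consider the matrix $[z^{2^i}]$, with rows indexed by $0\le i<L$ and columns by the $(2^L-1)$th roots of unity $z$. It consists of distinct rows of a Fourier matrix, so it has rank $L$.

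Choose roots $d_1,\dots,d_L$ whose columns are independent. Choose $G$ so that $x_0,\dots,x_{L-1}$ are the columns of the identity. Since $L>1+\tau^2$, condition (4.2) holds. Apply Lemma 4.3.

(b) Let $m_0=4$, and let $b$ be the least integer with $2^b\ge13\sqrt{1+\tau^2}$. Then $b\ge4$. By [1], there is a word of length $4^b+b-1$ over the alphabet $\{0,1\}^2$ that contains every word of length $b$. Put $L=2(4^b+b-1)$. Since $4^b<676(1+\tau^2)$, we have $L\le1400(1+\tau^2)$.

Define $\theta_1,\dots,\theta_4$ by binary expansions of period $L$. In the first half of a period, the digits of $(\theta_1,\theta_2)$ spell the word above and those of $(\theta_3,\theta_4)$ are zero. In the second half the roles are reversed. Let $d_j=\exp(2\pi\sqrt{-1}\,\theta_j)$, so that $d_j^{2^L-1}=1$.

Squaring shifts the digits. Hence, for any unimodular $z_1,z_2$, some $i<L$ puts the arguments of $t=(d_1^{2^i},\dots,d_4^{2^i})$ within $\eta=2\pi2^{-b}$ of those of $(z_1,z_2,1,1)$. The arguments of $t_3$ and $t_4$ then lie in $[0,\eta]$. The corresponding statement holds for $(1,1,z_1,z_2)$.

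With $\varepsilon=2^{-b}/4$, define the nonsingular matrix $G$ by
$$
Gt=(t_1+t_2,\ t_3+t_4,\ \varepsilon t_1,\ \varepsilon t_3).
$$
Let $w$ be a unit vector, and let $\alpha,\beta$ be the first two entries of $w^{\rm H}$. By symmetry, assume $|\beta|\le|\alpha|$. There are unimodular $z_1,z_2$ with $\alpha(z_1+z_2)+2\beta=0$. For the corresponding step $i$,
$$
|w^{\rm H}x_i|\le2\sqrt2\,\eta+\sqrt2\,\varepsilon,\qquad
\|x_i\|\ge|t_3+t_4|\ge\sqrt2 .
$$
The ratio is at most $2\eta+\varepsilon<13\cdot2^{-b}\le(1+\tau^2)^{-1/2}$. So (4.2) holds, and Lemma 4.3 applies. ∎

### 4.3 Permutation Q-matrices

For permutations, raising the threshold does not help at all.

**Theorem 4.3.** *Let $m,n\ge1$ with $m+n\ge3$. For every $k$ and $\tau$ there is a pencil of type $(m,n)$ for which no permutation pair serves two consecutive steps among $0,\dots,k$ at level $\tau$. Hence, for $\tau\ge\sqrt{mn}$, the largest value of $\nu_{\rm perm}(k,\tau)$ is $k$.*

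*Proof.* Let $\Pi$ be a $3\times3$ cyclic permutation matrix, and let $\Omega$ be the orthogonal projector onto $\mathcal R([1,1,1]^{\rm T})$. For $0<\varepsilon<1$, set
$$
M=\Pi\,\big[(1+\varepsilon)\Omega+(1-\varepsilon)(I-\Omega)\big].
$$
The eigenvalues of $M$ have moduli $1+\varepsilon$, $1-\varepsilon$ and $1-\varepsilon$, so $M-\lambda I$ is of type $(2,1)$. As $\varepsilon\to0$, $T_i$ tends to $\Pi$ for even $i$ and to $\Pi^2$ for odd $i$.

For a permutation pair, $w^{\rm H}T_iv$ is an entry of $T_i$ at a fixed position. The nonzero entries of $\Pi$ and $\Pi^2$ occupy disjoint positions. Thus at one of any two consecutive steps this entry tends to $0$, while $\|T_iv\|\to1$, and (4.1) fails for small $\varepsilon$.

Only finitely many positions and steps are involved, so one $\varepsilon$ works for all of them. Now apply Lemma 4.1 and (2.4). ∎

**Remark 4.1.** Entries bounded by $\tau$ give norms bounded by $\tau\sqrt{mn}$. So for any entrywise threshold and any $k$, there is a pencil on which QDA, unless it breaks down, must update after each of the first $k$ steps. For the $3\times 3$ pencil above, the obstruction is entirely due to the coordinates: $M$ is normal, and its eigenspaces give a unitary pair with $X_i=0$ and $Y_i=0$ for all $i$.

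## 5 Pencils with Real Eigenvalues

The examples of Theorems 4.2 and 4.3 rely on eigenvalues that rotate under squaring. When the eigenvalues are real, the number of updates is bounded independently of the number of steps, the spectral gap, and the conditioning of the eigenspaces.

We need a growth property of divided differences of the exponential. For real numbers $a_1\le a_2\le\dots\le a_d$, define

$$
u_1(t)=e^{a_1t},\qquad u_{r+1}'=a_{r+1}u_{r+1}+u_r,\qquad u_{r+1}(0)=0 .
\tag{5.1}
$$

Properties like the next one are familiar for convolutions of exponential densities [3].

**Lemma 5.1.** *For $t>0$, each $u_r(t)$ is positive, and*
$$
\frac{u_{r+1}(2t)}{u_r(2t)}\ge2\,\frac{u_{r+1}(t)}{u_r(t)} .
$$

*Proof.* Let $v_r(t)=e^{-a_rt}u_r(t)$. Then $v_1=1$ and
$$
v_{r+1}(e^y)=\int_{-\infty}^{y}\exp\big(z-(a_{r+1}-a_r)e^z\big)\,v_r(e^z)\,dz .
$$
The integral over $(-\infty,y]$ of a log-concave function is log-concave in $y$ [12]. By induction, each $v_r(e^y)$ is positive and log-concave in $y$. Therefore
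$$
\frac{t\,v_{r+1}'(t)}{v_{r+1}(t)}=\frac{t\,u_r(t)}{u_{r+1}(t)}
$$
is nonincreasing in $t$, which gives the claim. ∎

The following proof isolates a dominant term, in the manner of Ostrowski's analysis of root squaring [11].

**Theorem 5.1.** *Let the pencil be of type $(m,n)$, with all finite eigenvalues real. The steps $0,1,2,\dots$ can be cut into at most $8\binom Nm$ blocks of consecutive steps, each with one permutation pair for which SFQ exists and all entries of $X_i$ and $Y_i$ have magnitude at most $2$.*

*Proof.* Let $d=\binom Nm$. Let $f(i)\ne0$ be the vector of the determinants $\Delta_i$ of all permutation pairs. A nonsingular left factor of the pencil only rescales $f(i)$. By Lemma 2.1(c), it suffices to use at step $i$ a pair whose entry of $f(i)$ has magnitude at least $\|f(i)\|_\infty/2$.

Let $i\ge i_0:=\lceil\log_2N\rceil$. Then $t=2^i$ is even and at least $N$, so the $t$th powers of the nilpotent blocks in the Weierstrass form vanish. Let $J$ be the block of finite nonzero eigenvalues, and let $H=\frac12\log(J^2)$, with the principal logarithm. The eigenvalues of $H$ are real. With a fixed nonsingular $S$, we may take
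$$
\mathscr A_i=\operatorname{diag}(0,I,I)\,e^{t\widetilde H}S,\qquad
\mathscr B_i=\operatorname{diag}(I,I,0)\,S,\qquad\widetilde H=0\oplus H\oplus0 .
$$

By the Laplace and Cauchy–Binet formulas, each entry of $f(i)$ is a fixed linear combination of the $n\times n$ minors of $e^{t\widetilde H}$. These minors are the entries of $e^{tC}$, where $C$ is the $n$th additive compound of $\widetilde H$. The matrix $C$ has order $d$. Its eigenvalues $a_1\le\dots\le a_d$ are sums of eigenvalues of $\widetilde H$, and so are real.

Putzer's formula [13] states that $e^{tC}=\sum_{r=1}^du_r(t)\prod_{j<r}(C-a_jI)$, with $u_r$ as in (5.1). Hence there are constant vectors $c_r$ such that
$$
f(i)=\sum_{r=1}^du_r(2^i)\,c_r\qquad(i\ge i_0).
$$

Put $h_r(i)=u_r(2^i)\|c_r\|_\infty$, and let $r(i)$ be the largest index maximizing $h_r(i)$. By Lemma 5.1, if $r<s$ and $c_r,c_s\ne0$, the ratio $h_s/h_r$ grows by a factor of at least $2^{s-r}$ at each step. Thus $r(i)$ is nondecreasing. It divides the steps $i\ge i_0$ into at most $d$ runs on which it is constant.

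Suppose that steps $i-3$ and $i+3$ both belong to the run with index $r$. Comparing with step $i-3$ for $s<r$, and with step $i+3$ for $s>r$, gives $h_s(i)\le8^{-|s-r|}h_r(i)$. Consequently
$$
\sum_{s\ne r}h_s(i)\le\tfrac27\,h_r(i).
$$
Take a permutation pair at which $c_r$ has an entry of largest magnitude. Its entry of $f(i)$ has magnitude at least $\frac57h_r(i)$, whereas $\|f(i)\|_\infty\le\frac97h_r(i)$.

This one pair therefore suffices for the whole run, except possibly for its first three and last three steps. At each exceptional step, and at each step $i<i_0$, use a pair maximizing $|\Delta_i|$. The total number of blocks is at most $7d+i_0\le8d$. ∎

## 6 Conclusions

We have determined how often the Q-matrices of a doubling algorithm must change when they can be chosen with full knowledge of the pencil. For $m+n\ge3$, permutations may have to change at every step, however generous the threshold. Unitary pairs can always be kept for $\lfloor\tau^2\rfloor+1$ steps, and no longer in the worst case once $\max\{m,n\}\ge\lfloor\tau^2\rfloor+2$. The unitary generalization of SFQ thus has a quantifiable benefit. For real spectra, a number of permutation updates depending only on $m$ and $n$ suffices for the entire iteration.

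Three questions remain open:

- The pairs of section 3 come from a global maximization, and we have not shown how to find comparable pairs cheaply.
- Those pairs may be complex even for real pencils, and the count for real orthogonal pairs is not determined here.
- The bound of Theorem 5.1 is linear in $N$ when $\min\{m,n\}=1$, but we do not know whether a polynomial bound holds for all $m$ and $n$.

## References

[1] T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. *Simon Stevin*, 28:203–217, 1951.

[2] K. Ball. The complex plank problem. *Bull. London Math. Soc.*, 33:433–442, 2001.

[3] L. Bondesson. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Lecture Notes in Statistics 76, Springer, 1992.

[4] A. Glazyrin, R. Karasev, and A. Polyanskii. Covering by planks and avoiding zeros of polynomials. *Int. Math. Res. Not.*, 2023(13):11684–11700, 2023.

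[5] T.-M. Huang, R.-C. Li, and W.-W. Lin. *Structure-Preserving Doubling Algorithms for Nonlinear Matrix Equations*. SIAM, Philadelphia, 2018.

[6] D. E. Knuth. Semi-optimal bases for linear dependencies. *Linear Multilinear Algebra*, 17:1–4, 1985.

[7] C. Liu, T. Li, J. Xue, R.-C. Li, and W.-W. Lin. A unifying framework for doubling algorithms. arXiv:2602.07250, 2026.

[8] V. Mehrmann and F. Poloni. Doubling algorithms with permuted Lagrangian graph bases. *SIAM J. Matrix Anal. Appl.*, 33:780–805, 2012.

[9] F. Noethen. Well-separating common complements of a sequence of subspaces of the same codimension in a Hilbert space are generic. arXiv:1906.08514, 2019.

[10] O. Ortega-Moreno. The complex plank problem, revisited. arXiv:2111.03961, 2021.

[11] A. Ostrowski. Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent. *Acta Math.*, 72:99–155, 1940.

[12] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34:335–343, 1973.

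[13] E. J. Putzer. Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. *Amer. Math. Monthly*, 73:2–7, 1966.
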